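# A Short Convergence Proof for the Gradient Method with Inexact Gradient on $(L_0,L_1)$-Smooth Polyak–Łojasiewicz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ablaev, Stonyakin, Fedotov, Alkousa, Savchuk, and Gasnikov proved that a gradient method with additively inexact gradient converges linearly, up to an error term, on $(L_0,L_1)$-smooth quasar-convex functions satisfying the Polyak–Łojasiewicz (PL) condition. We give a short proof of their theorem directly from the definitions. It consists of one descent inequality and two applications of the PL inequality. It requires no quadratic growth theorem, no estimate of the distance to the solution set, no separation of large and small gradients, and no summation of errors. The result is also stronger: quasar-convexity, the restriction on the PL constant, and the error term are removed, and the contraction factor improves. A separate argument shows that the original estimate remains valid without any lower bound on the inexact gradient.

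*Keywords*: gradient method, $\Delta$-inexact gradient, $(L_0,L_1)$-smooth function, Polyak–Łojasiewicz condition, quasar-convex function, linear convergence

## 1. INTRODUCTION

The curvature of a loss function in machine learning often grows with its gradient. The class of $(L_0,L_1)$-smooth functions [1, 2] models this behavior. Such losses are also often nonconvex, and a common substitute for strong convexity is the Polyak–Łojasiewicz (PL) condition [3, 4]

$$f(x)-f^*\leqslant\frac{1}{2\mu}\|\nabla f(x)\|^2\quad\forall x\in\mathbb R^n, \tag{1}$$

where $\mu>0$ and $f^*$ is the minimum value of $f$.

Ablaev et al. [5] combined these assumptions with an additive error in the gradient. Their main result, [5, Theorem 1], additionally assumes quasar-convexity, and its proof distinguishes two regimes. For small gradients, it uses (1). For large gradients, it uses quasar-convexity and a bound on the distance to the nearest solution. That bound rests on the theorem that (1) implies quadratic growth [4, Appendix A]. The two recursions are then merged, and their error terms are summed. This is the only proof of the theorem known to us. Its authors also remark that quasar-convexity can be dispensed with from some iteration onward [5, Remark 5].

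Several other works are close to our argument.

Stonyakin, Kuruzov, and Polyak [6] analyzed additive gradient errors under (1) for functions with Lipschitz gradient. Lemma 1 below is their descent inequality with a variable step, and we complete the square as they do. A related computation appears in [5, Lemma 2].

For convex $(L_0,L_1)$-smooth functions and exact gradients, Vankov et al. [7] measure the progress of a step by a single fraction involving both $L_0$ and $L_1$. We likewise keep the two constants together. Lobanov et al. [8] treat the convex and strongly convex cases by separating regimes according to the gradient norm.

PL-type conditions have also been combined with generalized smoothness for exact gradients: by Yang et al. [9] for normalized gradient descent, and by Lobanov and Koloskova [10, Appendix C] for a related smoothness class. These results do not cover the inexact method of [5].

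Our simplification comes from one observation. In [5], quasar-convexity and quadratic growth serve only to bound $f(x_k)-f^*$ by a multiple of the *first* power of $\|\nabla f(x_k)\|$. Along a sequence with decreasing function values, such a bound follows by taking the square root of (1), and with a better constant. In the terminology of Nesterov and Polyak [11], this is the familiar fact that gradient dominance of degree two implies gradient dominance of degree one on a sublevel set. We also use the hypothesis of [5] on the inexact gradient to treat the additive error as a relative error in the sense of [12]. These ingredients are standard. Our contribution is to show that they suffice to prove and strengthen the theorem.

## 2. PROBLEM STATEMENT AND THE KNOWN ESTIMATE

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ with minimum value $f^*$. The norm is Euclidean.

**Definition 1** [2]. Let $L_0,L_1>0$. The function $f$ is *$(L_0,L_1)$-smooth* if

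$$\|\nabla f(y)-\nabla f(x)\|\leqslant\bigl(L_0+L_1\|\nabla f(x)\|\bigr)\|y-x\|\quad\text{whenever }\|y-x\|\leqslant 1/L_1. \tag{2}$$

**Definition 2.** Let $\rho\in(0,1]$. The function $f$ is *$\rho$-quasar-convex* with respect to a minimizer $x_*$ if $\rho(f(x)-f^*)\leqslant\langle\nabla f(x),x-x_*\rangle$ for all $x$.

Write $g_k=\nabla f(x_k)$. At iteration $k$, the method receives an arbitrary vector $\tilde g_k$ with $\|\tilde g_k-g_k\|\leqslant\Delta$, where $\Delta\geqslant0$, and sets

$$x_{k+1}=x_k-\eta_k\tilde g_k,\qquad \eta_k=\frac{\alpha}{L_0+L_1(\|\tilde g_k\|+\Delta)},\qquad \alpha\in(0,1]. \tag{3}$$

We use the notation

$$F_k=f(x_k)-f^*,\qquad R=\sqrt{2F_0/\mu},\qquad M=\max\left\{\frac{L_1R}{\rho};\frac{L_0}{\mu}\right\}.$$

Throughout, $F_0>0$, which is also forced by the restriction on $\mu$ in the following statement.

**Theorem A** [5, Theorem 1]. *Suppose that $f$ satisfies* (1) *and* (2) *and is $\rho$-quasar-convex with respect to every minimizer. Suppose also that*

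$$\mu<\min\left\{\frac{6L_0}{\alpha(2-\alpha)};\frac{72L_1^2F_0}{\alpha^2(2-\alpha)^2\rho^2}\right\}.$$

*If $N\geqslant1$ and $\|\tilde g_k\|\geqslant5\Delta$ for $0\leqslant k<N$, then method* (3) *satisfies*

$$F_N\leqslant\left(1-\frac{\alpha(2-\alpha)}{6M}\right)^{N}F_0+\Delta M\max\left\{\frac1{L_1};\frac{\Delta}{L_0}\right\}. \tag{4}$$

This is inequality (18) of [5] with $N=k+1$: the larger of the two contraction factors displayed there equals $1-\alpha(2-\alpha)/(6M)$.

Section 3 contains the complete proof of Theorem A in a stronger form. Section 4, which is not needed for that proof, removes the condition $\|\tilde g_k\|\geqslant5\Delta$.

## 3. GRADIENT METHOD FOR $(L_0,L_1)$-SMOOTH FUNCTIONS WITH THE PL CONDITION

**Lemma 1.** *Under* (2), *every step of method* (3) *satisfies*

$$F_k-F_{k+1}\geqslant\frac{\eta_k}{2}\bigl(\|g_k\|^2-\Delta^2\bigr). \tag{5}$$

**Proof.** By (3) and $\|g_k\|\leqslant\|\tilde g_k\|+\Delta$, we have $\eta_k\|\tilde g_k\|\leqslant1/L_1$ and $\eta_k(L_0+L_1\|g_k\|)\leqslant1$. Thus (2) gives $\|\nabla f(x_k-t\eta_k\tilde g_k)-g_k\|\leqslant t\|\tilde g_k\|$ for $t\in[0,1]$. Hence

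$$
\begin{aligned}
F_k-F_{k+1}&=\eta_k\int_0^1\langle\nabla f(x_k-t\eta_k\tilde g_k),\tilde g_k\rangle\,dt\\
&\geqslant\eta_k\Bigl(\langle g_k,\tilde g_k\rangle-\tfrac12\|\tilde g_k\|^2\Bigr)
=\frac{\eta_k}{2}\bigl(\|g_k\|^2-\|\tilde g_k-g_k\|^2\bigr),
\end{aligned}
$$

and (5) follows. ∎

**Theorem 1.** *Suppose that $f$ satisfies* (1) *and* (2). *If $N\geqslant1$ and $\|\tilde g_k\|\geqslant5\Delta$ for $0\leqslant k<N$, then method* (3) *satisfies*

$$F_N\leqslant\left(1-\frac{15\alpha}{16K}\right)^NF_0,\qquad K=\frac{L_0}{\mu}+\frac32L_1R. \tag{6}$$

*In particular, Theorem A holds.*

**Proof.** For $k<N$ we have $\|g_k\|\geqslant4\Delta$, so (5) gives

$$F_k-F_{k+1}\geqslant\frac{15}{32}\eta_k\|g_k\|^2\geqslant0. \tag{7}$$

Thus $F_k\leqslant F_0$, and (1) provides two bounds:

$$F_k\leqslant\frac{\|g_k\|^2}{2\mu},\qquad F_k\leqslant\sqrt{F_0F_k}\leqslant\frac R2\|g_k\|. \tag{8}$$

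In the denominator of $\eta_k$, we have $\|\tilde g_k\|+\Delta\leqslant\|g_k\|+2\Delta\leqslant\frac32\|g_k\|$. Apply the first bound in (8) to the term with $L_0$ and the second to the term with $L_1$:

$$\frac{\alpha F_k}{\eta_k}\leqslant L_0F_k+\frac32L_1\|g_k\|F_k\leqslant\frac K2\|g_k\|^2.$$

Substitution into (7) gives $F_{k+1}\leqslant\bigl(1-\frac{15\alpha}{16K}\bigr)F_k$. The factor is nonnegative because $F_1\geqslant0$ and $F_0>0$. Iterating proves (6).

Finally, $\rho\leqslant1$ implies $K\leqslant\frac52M$. Therefore,

$$\frac{15\alpha}{16K}\geqslant\frac{3\alpha}{8M}>\frac{\alpha(2-\alpha)}{6M},$$

and (6) implies (4) even without its second term. ∎

*Remark 1.* Quasar-convexity and quadratic growth are used in [5] to obtain $F_k\leqslant(R/\rho)\|g_k\|$. The second bound in (8) replaces that entire part of the argument and is sharper by a factor of $2/\rho$.

*Remark 2.* Theorem 1 covers functions outside the scope of Theorem A. Take the standard PL example $f=\frac12r^2$ with $r(u,w)=w-\sin u$; an analogous example with a parabola appears in [13, Lemma C.1]. Since $1\leqslant\|\nabla r\|\leqslant\sqrt2$, condition (1) holds with $\mu=1$. Since $\nabla r$ is also 1-Lipschitz,

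$$\|\nabla f(y)-\nabla f(x)\|\leqslant(2+|r(x)|)\|y-x\|\leqslant(2+\|\nabla f(x)\|)\|y-x\|,$$

so $f$ is $(2,1)$-smooth. Quasar-convexity with respect to a minimizer $x_*$ would make $f$ nondecreasing along rays from $x_*$. The segment from $x_*$ to any other minimizer would then lie on the curve $w=\sin u$, which is impossible.

## 4. GRADIENT METHOD WITHOUT A LOWER BOUND ON THE INEXACT GRADIENT

When $\|\tilde g_k\|$ may be small, a step can increase $f$, and an error term is needed. Lemma 1 still applies. It yields the following counterpart of the estimate for Lipschitz gradients in [6, inequality (16) of the arXiv version].

**Theorem 2.** *Suppose that $f$ satisfies* (1) *and* (2), *and put*

$$\delta=\frac{\Delta^2}{2\mu},\qquad p=\frac{\alpha\mu}{L_0+L_1(\mu R+2\Delta)}.$$

*Then $0<p<1$, and for every $N\geqslant0$ method* (3) *satisfies*

$$F_N\leqslant\delta+(1-p)^N\max\{F_0-\delta;0\}. \tag{9}$$

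*Consequently,* (4) *holds for every $\rho\in(0,1]$ under* (1) *and* (2) *alone.*

**Proof.** We first check that $\mu\leqslant L_0$. Take a point $x$ with $\varepsilon=f(x)-f^*>0$, and let $G=\|\nabla f(x)\|\geqslant\sqrt{2\mu\varepsilon}$. Lemma 1, applied to one step from $x$ with $\Delta=0$ and $\alpha=1$, gives $2\varepsilon\geqslant G^2/(L_0+L_1G)$. Hence

$$1\leqslant\frac{2\varepsilon L_0}{G^2}+\frac{2\varepsilon L_1}{G}\leqslant\frac{L_0}{\mu}+L_1\sqrt{\frac{2\varepsilon}{\mu}}.$$

By continuity of $f$, every value $\varepsilon\in(0,F_0]$ occurs. Letting $\varepsilon\to0$ gives $\mu\leqslant L_0$. In particular, $0<p<1$ and $\mu\eta_k\leqslant1$.

We prove (9) by induction. It is clear for $N=0$. Assume it for $N=k$, so that $F_k\leqslant\max\{F_0;\delta\}$. If $F_k\leqslant\delta$, then (1) and (5) give

$$F_{k+1}-\delta\leqslant(1-\mu\eta_k)(F_k-\delta)\leqslant0.$$

Otherwise $\delta<F_k\leqslant F_0$, and $s=\sqrt{2\mu F_k}$ satisfies $\Delta<s\leqslant\min\{\|g_k\|;\mu R\}$. The function $t\mapsto(t^2-\Delta^2)/(L_0+L_1(t+2\Delta))$ increases for $t>\Delta$, as one sees by dividing its numerator and denominator by $t$. Thus (5) gives

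$$F_k-F_{k+1}\geqslant\frac\alpha2\,\frac{\|g_k\|^2-\Delta^2}{L_0+L_1(\|g_k\|+2\Delta)}\geqslant\frac\alpha2\,\frac{s^2-\Delta^2}{L_0+L_1(s+2\Delta)}\geqslant p(F_k-\delta).$$

In both cases, (9) follows for $N=k+1$.

To deduce (4), denote its second term by $E$. The definition of $M$ gives $E\geqslant\max\{\Delta R;2\delta\}$. If $\mu R\geqslant2\Delta$, then

$$p\geqslant\frac{\alpha}{L_0/\mu+2L_1R}\geqslant\frac{\alpha}{3M}\geqslant\frac{\alpha(2-\alpha)}{6M},$$

so (9) implies (4). If $\mu R<2\Delta$, then $F_0=\mu R^2/2<\Delta R$, and (9) gives $F_N\leqslant\max\{F_0;\delta\}\leqslant E$. This also proves (4), whose first term is nonnegative because $M\geqslant L_0/\mu\geqslant1$. ∎

## 5. CONCLUSIONS

The main theorem of [5] follows from the descent inequality (5) and the two forms (8) of the PL condition, one for each smoothness constant. As long as the inexact gradient has norm at least $5\Delta$, the function gap contracts geometrically from the first iteration, with no error term and no convexity-type assumption. Without this lower bound, the gap is at most $\Delta^2/(2\mu)$ plus a geometrically decreasing term, and the original estimate still holds.
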